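\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Parameters:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Dichotomy for the Competition Complexity of\\ Correlated Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many independent copies of an instance with $n$ arbitrarily correlated rewards does an online algorithm need in order to collect a $1-\eps$ fraction of what a prophet collects from one copy? When a single reward may be selected, Ezra and Garbuz showed that the answer is $\Theta(n+\log\log(1/\eps))$. We determine the dependence on $\eps$ for every downward-closed feasibility constraint, and find that only two behaviors occur among nontrivial constraints. (1) For a matroid whose largest cocircuit has $c$ elements, the answer is $(1+o(1))\,c+\log_2\log_2(1/\eps)$ for all small $\eps$. Both leading constants are tight for each matroid, and they are attained by an efficient threshold algorithm. (2) For every constraint that is not a matroid, the answer is $\Theta(1/\eps)$. Independence does not close this gap: with independent or pairwise independent rewards, every non-matroid needs $\Theta(1/\sqrt{\eps})$ copies. Hence matroids are exactly the constraints under which online algorithms approach the prophet faster than polynomially, and under matroids they approach it doubly exponentially.
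\end{abstract}

\section{Introduction}

A prophet inequality compares a decision-maker, who must accept or reject each reward when it arrives, with a prophet who sees all rewards in advance. With independent rewards, the decision-maker can secure half of the prophet's expected value. This holds when one reward may be selected \cite{KS77}, and more generally when the selected set must be independent in a matroid \cite{KW12}. With $n$ arbitrarily correlated rewards, the guarantee drops to $1/n$ already for a single choice \cite{HK83}.

Competition complexity measures this loss in a different unit. The decision-maker receives $k$ independent copies of the instance, the prophet receives one, and we ask for the least $k$ at which the decision-maker obtains a $1-\eps$ fraction of the prophet's value. For a single choice among independent rewards, the answer is $\Theta(\log\log(1/\eps))$ \cite{BCDV22,BCDEFV24}. Ezra and Garbuz \cite{EG24} showed that this rate survives arbitrary correlation. If the copies arrive one after another, then $(1+o(1))(n+\log\log(1/\eps))$ of them suffice. Correlation thus has a one-time cost of about $n$ copies, whatever the desired accuracy.

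Much less is known when several rewards may be selected. For independent buyers, Brustle et al.\ \cite{BCDEFV24} prove a bound of $O(\log(1/\eps))$ for XOS auctions and for bipartite matching with one-sided vertex arrivals, and they raise the question for matroid and matching constraints. For correlated rewards we know of no earlier result beyond a single choice.

As an example, suppose that an operator leases out the links of a network. Every day she receives one offer for each link, and the offers of a day are correlated because they reflect the same demand. How many days does she need to nearly match the best allocation of a single day? We show that the answer depends sharply on the constraint. If the leased links must form a forest, then after an initial period each additional day roughly squares the error. If they must form a matching, the error after $k$ days can be of order $1/k$, even when the network is a path with three links.

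\subsection{Our Contribution}

Let $\I$ be a downward-closed family of feasible subsets of $[n]$. The algorithm may accept each element once, in a copy of its choice, and the set of accepted elements must belong to $\I$. Let $k(\I,\eps)$ be the competition complexity when the copies arrive in blocks and the rewards within a copy are arbitrarily correlated. All logarithms written $\log$ are in base $2$.

\begin{theorem}\label{thm:main}
Let $\I$ be downward-closed, with every singleton feasible and $[n]$ infeasible.
\begin{enumerate}
\item If $\I$ is a matroid whose largest cocircuit has $c$ elements, then
\[
c+\log\log\tfrac1\eps-6\;\le\; k(\I,\eps)\;\le\; c+\log\log\tfrac1\eps+O(c^{4/5}).
\]
The upper bound holds for all $\eps\le 1/4$, with an absolute implied constant. The lower bound holds for all $\eps\le(2n)^{-4n}$.
\item If $\I$ is not a matroid, then $k(\I,\eps)=\Theta(1/\eps)$. For independent rewards, and for pairwise independent rewards, the competition complexity is $\Theta(1/\sqrt\eps)$. The implied constants depend only on $n$.
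\end{enumerate}
\end{theorem}

\paragraph{Structural Contribution.}
Matroids are the downward-closed families on which the offline greedy algorithm is optimal \cite{Edm71}. Theorem~\ref{thm:main} gives an online characterization of the same class, and shows that no fixed constraint has an intermediate rate such as $\log(1/\eps)$. The competitive ratio does not detect this boundary: with independent rewards, both matroids and matchings with edge arrivals have constant ratios \cite{KW12,GW19}.

The theorem also identifies what correlation costs. The term $n$ of \cite{EG24} is the size of the only cocircuit of a rank-one matroid. In general $c$ is the size of the largest part in a partition matroid with unit capacities, the size of the largest minimal cut in a graphic matroid, and $n-\rho+1$ in a uniform matroid of rank $\rho$. The rank does not otherwise enter the bound. Since $c\le n$, no matroid is harder than a single choice, up to lower-order terms.

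\paragraph{Quantitative Contribution.}
Table~\ref{tab:results} covers the three scenarios that \cite{EG24} studies for a single choice.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & Single choice \cite{BCDEFV24,EG24} & Every matroid & Every non-matroid\\
\hline
Blocks, correlated & $\Theta(n+\log\log\frac1\eps)$ & $(1+o(1))\,c+\log\log\frac1\eps$ & $\Theta(1/\eps)$\\
\hline
Blocks, (pairwise) independent & $\Theta(\log\log\frac1\eps)$ & $\Theta(\log\log\frac1\eps)$ & $\Theta(1/\sqrt\eps)$\\
\hline
Adversarial order, correlated & $\Theta(n/\eps)$ & $\Theta(1/\eps)$ & $\Theta(1/\eps)$\\
\hline
\end{tabular}
\caption{The last two columns are proved here, and refer to a fixed nontrivial constraint as $\eps\to0$. The term $o(1)$ vanishes as $c$ grows. The upper bounds are Theorems~\ref{thm:matroid}, \ref{thm:general} and~\ref{thm:pairwise}. The lower bounds are Proposition~\ref{prop:adv} and the results of Section~\ref{sec:hard}.}
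\label{tab:results}
\end{table}

For every constraint and every arrival order, $\lceil n/\eps\rceil$ copies suffice. Some constraints need $\Omega(n/\eps)$ copies even in the block model (Proposition~\ref{prop:neps}). So the advantage of block arrivals over adversarial arrivals, found in \cite{EG24}, extends to all matroids and disappears for general constraints.

Our matroid algorithm compares each reward with a threshold computed before the reward is seen. It uses no conditional distributions and does not need to know the order within a block. It runs in polynomial time for explicitly given distributions. We leave open whether the term $O(c^{4/5})$ can be reduced to a constant. For a single choice, the corresponding term in \cite{EG24} is $O(\log n)$.

\paragraph{Pairwise Independence.}
The second row of the table answers the question of \cite{BCDEFV24} for each fixed matroid, and for matchings with edge arrivals in each fixed graph. The matchings of a three-edge path do not form a matroid. Edge arrivals therefore require $\Omega(1/\sqrt\eps)$ copies, in contrast with the $O(\log(1/\eps))$ copies that suffice for vertex arrivals.

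\subsection{Our Techniques}

\paragraph{Matroids.}
The single-choice algorithms of \cite{BCDEFV24,EG24} lower one threshold through doubly exponentially decreasing quantiles of the maximum. A matroid has no single maximum to take quantiles of. Running a single-choice algorithm once for each selected element would multiply the number of copies by the rank. The analysis of Kleinberg and Weinberg \cite{KW12} is also unavailable, because it needs each reward to be independent of the decisions that precede it.

We work with a \emph{reference vector} $x$, which represents the value we still plan to collect. Its \emph{shortfall} is the expected amount by which access to $x$ would improve the optimum of a fresh copy. The price of an element is its marginal cost to the reference optimum, as in \cite{KW12}, minus a discount of $K$ times a lower bound on the shortfall that it removes. A deterministic statement about one round (Lemma~\ref{lem:round}) controls the accepted elements and an optimal basis of the rejected ones together. Because it holds for every realization, correlation does not affect it.

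The lemma implies that if we replace the reference by the values just observed, then the shortfall is divided by $K$, at a cost of at most $K+1$ times the old shortfall. We can thus nearly square $K$ in every round, and the total cost is a constant multiple of the initial shortfall. In rank one this step is Markov's inequality, which Azar and Biran \cite{AB26} use with similar parameters for a single-choice minimization problem.

Three earlier phases pay for the constant multiple. The first collects the contribution of rare high values. It uses a partition of the ground set in which each part lies in a cocircuit, and takes about $c$ rounds. The second gains a small fraction of the shortfall. The third uses our prices with $K$ close to $1$ and makes the remaining cost smaller than that gain. The second and third phases take $o(c)$ rounds.

\paragraph{Non-Matroids.}
Every non-matroid has a minor in which one element conflicts with two compatible ones. We make the single element safe and the other two rare, so that they beat the safe element only together. The prophet profits whenever both appear. An online algorithm must commit to one of them first, and this pays only if it has enough time left to wait for the other.

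\paragraph{Pairwise Independence.}
We compare each reward with the value of optimal stopping on its own copies. The prophet's gain from one unusually high reward is a single-choice problem. Its further gain needs two such rewards at once, and pairwise independence bounds this gain by $O(1/k^2)$.

\subsection{Further Related Work}

\paragraph{Competition Complexity.}
Other variants of the question concern random arrival order \cite{EG24b}, cost minimization \cite{AB26}, and single-threshold algorithms that select several i.i.d.\ rewards \cite{CPV26}. All of them assume independence. For revenue maximization, Eden et al.\ \cite{EFFTW17} bound the extra competition caused by a matroid constraint using a different structural parameter. Cocircuit sizes appear in Soto's bounds for the matroid secretary problem \cite{Soto13}.

\paragraph{Correlations.}
Competitive ratios are known under linear correlations \cite{ISW20}, Markov random fields \cite{LPS24}, and pairwise independence \cite{CGLW21,DKP24}. These works restrict the distribution and give the algorithm one copy.

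\paragraph{Combinatorial Settings.}
With independent rewards, general downward-closed constraints have polylogarithmic competitive ratios \cite{Rub16,RS26,Zha26}. Abdi et al.\ \cite{ABHHMS26} recently showed that general matroids are no harder than rank one in the secretary and single-sample models. Part 1 of Theorem~\ref{thm:main} is a statement of that kind for competition complexity, proved by different methods.

\section{Model}

\paragraph{Correlated Prophet Inequality.}
A constraint is a downward-closed family $\I\subseteq 2^{[n]}$. We assume that every singleton is feasible, since other elements can be deleted. We write $\rho$ for the largest size of a feasible set. For $x\in\mathbb{R}^n_{\ge0}$ let $x(I)=\sum_{i\in I}x_i$ and $W(x)=\max_{I\in\I}x(I)$. The reward vector $v$ is drawn from a known distribution $F$ on $\mathbb{R}^n_{\ge 0}$ with finite means, and the prophet's value is $\OPT=\E[W(v)]$.

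\paragraph{Competition Complexity.}
In the block model there are $k$ rounds. In each round a fresh vector is drawn from $F$, and its coordinates are revealed in the order $1,\dots,n$. When $v_i$ is revealed, the algorithm may accept $i$ and collect $v_i$, provided that $i$ was not accepted before and that the set of all accepted elements stays in $\I$. Decisions are irrevocable. We denote the total value collected by $\ALG$.

\begin{definition}[Competition Complexity]
$k(\I,\eps)$ is the smallest positive integer $k$ such that, for every $F$, some online algorithm with $k$ rounds satisfies $\E[\ALG]\ge(1-\eps)\OPT$.
\end{definition}

An algorithm may ignore rounds, so every larger $k$ also suffices. When $\I$ consists of the sets of size at most one, this is the model of \cite{EG24}.

\paragraph{Matroids.}
For a matroid $M=([n],\I)$ let $r$ be the rank function and $\cl$ the closure operator. Write $r(A\mid S)=r(A\cup S)-r(S)$ for the rank of $A$ in the contraction $M/S$. This quantity is nonincreasing in $S$, and it obeys the chain rule $r(A\cup A'\mid S)=r(A\mid S)+r(A'\mid A\cup S)$. A cocircuit is the complement of a closed set of rank $\rho-1$. We write $c$ for the largest size of a cocircuit. If $[n]\notin\I$ then $c\ge2$.

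\paragraph{Critical Values and Shortfall.}
Let $W(x\mid S)$ be the maximum $x$-weight of an independent set of $M/S$, and let $x\vee z$ be the coordinatewise maximum. For $i\notin\cl(S)$, the \emph{critical value} of $i$ is
\[
\tau_i(x\mid S)=W(x\mid S)-W(x\mid S+i).
\]
The \emph{shortfall} of $z$ relative to $x$ is
\[
D(x,z\mid S)=W(x\vee z\mid S)-W(z\mid S).
\]
For $y>0$ let $L_y(x)=\{i: x_i\ge y\}$.

\begin{observation}\label{obs:levels}
For all nonnegative vectors $x,z$ and every set $S$:
\begin{enumerate}
\item[(i)] $W(x\mid S)=\int_0^\infty r(L_y(x)\mid S)\,dy$. If $R$ is a maximum-weight basis of $M/S$ for $x$, then $R\cap L_y(x)$ spans $L_y(x)$ in $M/S$ for every $y$.
\item[(ii)] For $i\notin\cl(S)$ and $y>0$, we have $i\in\cl(L_y(x)\cup S)$ if and only if $y\le\tau_i(x\mid S)$.
\item[(iii)] $D(x,z\mid S)=\int_0^\infty r(L_y(x)\mid L_y(z)\cup S)\,dy$. In particular, $D(x,z\mid S)$ is nonnegative and nonincreasing in $S$.
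\end{enumerate}
\end{observation}
\begin{proof}
Part (i) is the usual description of the greedy algorithm. For every set $A$ and every $i\notin\cl(S)$,
\begin{equation}\label{eq:drop}
r(A\mid S)-r(A\mid S+i)=\mathbf 1[i\in\cl(A\cup S)].
\end{equation}
Integrating with $A=L_y(x)$ gives (ii), because $L_y(x)$ is a nonincreasing, left-continuous step function of $y$. Part (iii) follows from (i), the chain rule, and $L_y(x\vee z)=L_y(x)\cup L_y(z)$.
\end{proof}

\paragraph{Additional Models.}
In the \emph{independent} and \emph{pairwise independent} cases, we keep block arrivals and restrict $F$ accordingly. In the \emph{adversarial order} model, the $nk$ rewards arrive in an arbitrary order that is fixed before their values are drawn.

\section{Competition Complexity of Correlated Matroid Prophet Inequality}\label{sec:matroid}

Fix a matroid $M$, a distribution $F$, and $\eps\in(0,1/4]$. Let $s=\lceil c^{1/5}\rceil$ and
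\[
q=\frac1{(s+1)c},\qquad \lambda=\frac1{s^2},\qquad m_1=c+s^4,\qquad m_2=4s^4,\qquad m_3=22s^4,\qquad m_4=\Big\lceil\log\log\frac1\eps\Big\rceil .
\]
For each $i$ choose a quantile $T_i\ge0$ with $\Pr[v_i>T_i]\le q\le\Pr[v_i\ge T_i]$. Build a basis greedily: start from $B_0=\emptyset$, let $b_j$ maximize $T_i$ over $i\notin\cl(B_{j-1})$, and put $B_j=B_{j-1}+b_j$. The sets
\[
P_j=\cl(B_j)\setminus\cl(B_{j-1}),\qquad j=1,\dots,\rho,
\]
partition $[n]$. The \emph{ceiling} of an element $i\in P_j$ is $u_i=T_{b_j}$. By the greedy choice, $u_i\ge T_i$. A part is \emph{vacant} as long as none of its elements has been accepted.

The first two phases accept at most one element from each part.

\begin{algorithm}[H]
\caption{Phases 1 and 2}\label{alg:first}
\begin{algorithmic}[1]
\State For each $j$, let $e_j$ maximize $\E[(v_i-u_i)^+]$ over $i\in P_j$
\For{$m_1$ rounds} \Comment{Phase 1}
\State For each $j$, accept $e_j$ on arrival if $P_j$ is vacant and $v_{e_j}>u_{e_j}$
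\EndFor
\For{$m_2$ rounds} \Comment{Phase 2}
\State For each $j$, accept $b_j$ on arrival if $P_j$ is vacant and $v_{b_j}\ge u_{b_j}$
\EndFor
\end{algorithmic}
\end{algorithm}

The later phases use only the truncated values $w_i=\min(v_i,u_i)$. Let $G$ be the distribution of $w$. Both phases are built from the following procedure, in which $S$ always denotes the set of all elements accepted so far.

\begin{algorithm}[H]
\caption{A Pricing Round}\label{alg:price}
\begin{algorithmic}[1]
\Require{$x$ - a reference vector, $K\ge1$ - a discount factor}
\For{each arriving element $i\notin\cl(S)$}
\State Let $p_i=\tau_i(x\mid S)-K\cdot\E_{z\sim G}\big[(\tau_i(x\mid S)-\tau_i(z\mid S))^+\big]$
\State If $w_i\ge p_i$, accept $i$ and add it to $S$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Correlated Rewards under a Matroid Constraint}\label{alg:all}
\begin{algorithmic}[1]
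\State Run Algorithm~\ref{alg:first}
\State Run $m_3$ pricing rounds with reference $u$ and discount factor $1+\lambda$ \Comment{Phase 3}
\State Draw $x^0\sim G$ \Comment{Phase 4}
\For{$t=1,\dots,m_4$}
\State Run a pricing round with reference $x^{t-1}$ and discount factor $K_t=2^{2^{t-1}+1}$
\State Let $x^t$ be the vector of truncated values seen in this round
\EndFor
\State In one last round, accept each $i\notin\cl(S)$ with $w_i\ge(1-\eps)\,\tau_i(x^{m_4}\mid S)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:matroid}
Algorithm~\ref{alg:all} uses at most $c+\lceil\log\log\frac1\eps\rceil+28\lceil c^{1/5}\rceil^4$ rounds and satisfies $\E[\ALG]\ge(1-\eps)\OPT$.
\end{theorem}

The number of rounds is $m_1+m_2+m_3+m_4+1$, which is within the stated bound. The accepted set is always independent. Indeed, an element of $P_j$ is not spanned by $P_1\cup\dots\cup P_{j-1}$, so any set with at most one element from each part is independent. The later phases accept only elements outside $\cl(S)$.

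For the analysis, let $z,z'$ be independent draws from $G$, and define the deterministic functions
\[
f(S)=\E[W(z\mid S)],\qquad a(x,S)=\E[D(x,z\mid S)],\qquad d(S)=\E[D(z',z\mid S)].
\]
Thus $f(S)$ is the prophet's truncated value in $M/S$, and $d(S)$ is what that prophet would gain from a second copy. Both $a$ and $d$ are nonincreasing in $S$. Since $z\le u$,
\begin{equation}\label{eq:f}
f(S)=W(u\mid S)-a(u,S).
\end{equation}
Let $\beta=\sum_i\E[(v_i-u_i)^+]$. From $W(v)\le W(w)+\sum_i(v_i-u_i)^+$ and \eqref{eq:f} we obtain
\begin{equation}\label{eq:opt}
\OPT\le W(u)+\beta-a(u,\emptyset).
\end{equation}
Let $S^{(j)}$ and $V^{(j)}$ be the accepted set and the total value collected at the end of Phase $j$.

\paragraph{Phases 1 and 2.}
These phases collect $\beta$ and slightly reduce the shortfall of the ceiling.

\begin{lemma}\label{lem:first}
$\E[V^{(2)}+W(u\mid S^{(2)})]\ge W(u)+\beta$, and $(1+2\lambda)\,\E[a(u,S^{(2)})]\le a(u,\emptyset)$.
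\end{lemma}
\begin{proof}
By the exchange property,
\begin{equation}\label{eq:exchange}
b_j\in\cl(B_{j-1}+i)\qquad\text{for every }i\in P_j .
\end{equation}
Hence $P_j$ is disjoint from $\cl(B_\rho-b_j)$. So $P_j$ lies in a cocircuit and $|P_j|\le c$. With $\beta_j=\E[(v_{e_j}-u_{e_j})^+]$, it follows that $c\sum_j\beta_j\ge\beta$.

Part $P_j$ is vacant at the start of round $t$ of Phase 1 with probability at least $(1-q)^{t-1}$, and this event is independent of round $t$. The expected excess over the ceiling collected from $P_j$ is therefore at least
\[
\beta_j\cdot\frac{1-(1-q)^{m_1}}{q}\;\ge\;\beta_j\cdot\frac{m_1}{1+qm_1}\;\ge\;c\,\beta_j .
\]
The first inequality uses $(1-q)^m\le1/(1+qm)$. The second is equivalent to $m_1\ge c+c/s$, which holds because $c\le s^5$. Phase 2 accepts nothing below its ceiling, so $\E[V^{(2)}-u(S^{(2)})]\ge\beta$.

For $y>0$ we have $L_y(u)=\cl(B_{j(y)})$, where $j(y)$ is the number of indices $j$ with $u_{b_j}\ge y$. Thus $W(u)=\sum_ju_{b_j}$. The elements $b_j$ of the vacant parts extend $S^{(2)}$ to an independent set, so $W(u\mid S^{(2)})\ge W(u)-u(S^{(2)})$. This proves the first claim.

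For the second claim, Observation~\ref{obs:levels}(iii) and the chain rule give
\[
a(u,S)=\sum_{j=1}^\rho h_j(S),\qquad\text{where}\quad h_j(S)=\E_z\int_0^{u_{b_j}}r\big(\{b_j\}\mid B_{j-1}\cup L_y(z)\cup S\big)\,dy .
\]
We always have $h_j(S)\le h_j(\emptyset)$, and by \eqref{eq:exchange} we have $h_j(S)=0$ whenever $S$ meets $P_j$. A part is vacant after Phase 2 with probability at most $(1-q)^{m_2}\le1/(1+qm_2)$. Finally, $qm_2\ge4s^4/(2s\cdot s^5)=2\lambda$.
\end{proof}

\paragraph{A Single Round.}
Consider a round that starts with accepted set $S$ and reference $x$, and whose truncated values are $w$. Let $X$ be the set accepted in the round, and let $S^+=S\cup X$. Let $S_i$ be the accepted set just before $i$ arrives. Let $R$ be a maximum-weight basis of $M/S^+$ for $w$. Every $i\in X\cup R$ lies outside $\cl(S_i)$, so for these elements we may define
\[
\tau_i=\tau_i(x\mid S_i),\qquad g_i(z)=\big(\tau_i-\tau_i(z\mid S_i)\big)^+ .
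\]
We also put
\[
U=W(x\mid S^+)-\sum_{i\in R}\tau_i .
\]
The elements of $R$ were rejected although it was feasible to accept them. All prices in Phases 3 and 4 are at most $\tau_i$. So every round of these phases satisfies the hypothesis of the next lemma, which involves no randomness.

\begin{lemma}\label{lem:round}
Suppose that $w_i\le\tau_i$ for all $i\in R$. Then $U\ge0$, and for every nonnegative vector $z$,
\begin{align}
\sum_{i\in X}\tau_i&=W(x\mid S)-W(x\mid S^+),\label{eq:r1}\\
\sum_{i\in X}g_i(z)&\le D(x,z\mid S)-D(x,z\mid S^+),\label{eq:r2}\\
U+\sum_{i\in R}(\tau_i-w_i)&=W(x\mid S^+)-W(w\mid S^+)\le D(x,w\mid S),\label{eq:r3}\\
D(w,z\mid S^+)&\le\sum_{i\in R}g_i(z),\label{eq:r4}\\
D(x,z\mid S^+)&\le U+\sum_{i\in R}g_i(z).\label{eq:r5}
\end{align}
\end{lemma}
\begin{proof}
The sum in \eqref{eq:r1} telescopes. The equality in \eqref{eq:r3} holds because $w(R)=W(w\mid S^+)$. The inequality in \eqref{eq:r3} holds because $W(x\mid S^+)-W(w\mid S^+)\le D(x,w\mid S^+)\le D(x,w\mid S)$.

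For the other claims, fix a level $y>0$ and write $A=L_y(x)$, $H=L_y(w)$ and $Z=L_y(z)$. Call $i\in X\cup R$ \emph{useful} if $i\in\cl(A\cup S_i)\setminus\cl(Z\cup S_i)$. By Observation~\ref{obs:levels}(ii), the set of levels at which $i$ is useful has measure $g_i(z)$.

Accepting an element never increases $r(A\mid Z\cup S_i)$, and by \eqref{eq:drop} accepting a useful element lowers it by one. Summing over $X$ and integrating over $y$ gives \eqref{eq:r2}.

Let $Q=\{i\in R:\tau_i\ge y\}$. Each $i\in Q$ lies in $\cl(A\cup S_i)\subseteq\cl(A\cup S^+)$, and $Q$ is independent in $M/S^+$. Therefore $r(A\mid Q\cup S^+)=r(A\mid S^+)-|Q|$. Integrating,
\[
U=\int_0^\infty r(A\mid Q\cup S^+)\,dy\ge0 .
\]
An element of $Q$ that is not useful lies in $\cl(Z\cup S_i)\subseteq\cl(Z\cup S^+)$. So $r(Q\mid Z\cup S^+)$ is at most the number of useful elements of $R$, and
\[
\int_0^\infty r(Q\mid Z\cup S^+)\,dy\le\sum_{i\in R}g_i(z).
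\]
The hypothesis gives $R\cap H\subseteq Q$, so $H\subseteq\cl(Q\cup S^+)$ by Observation~\ref{obs:levels}(i). Hence $r(H\mid Z\cup S^+)\le r(Q\mid Z\cup S^+)$, which integrates to \eqref{eq:r4}. By the chain rule and monotonicity,
\[
r(A\mid Z\cup S^+)\le r(Q\mid Z\cup S^+)+r(A\mid Q\cup S^+),
\]
which integrates to \eqref{eq:r5}.
\end{proof}

Now suppose that the round is a pricing round with discount factor $K$. Condition on everything before it, so that $S$ and $x$ are fixed and $w\sim G$. The price of $i$ is $\tau_i-K\,\E_z[g_i(z)]$. Accepted elements meet their prices, so \eqref{eq:r1} and \eqref{eq:r2} give
\begin{equation}\label{eq:accept}
w(X)+W(x\mid S^+)\ge W(x\mid S)-K\big(a(x,S)-a(x,S^+)\big).
\end{equation}
Let $\Gamma=\sum_{i\in R}\E_z[g_i(z)]$, which is a function of $w$. Elements of $R$ fall below their prices, so $K\Gamma\le\sum_{i\in R}(\tau_i-w_i)$. Taking expectations in \eqref{eq:r3} gives
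\begin{equation}\label{eq:reject}
K\,\E[\Gamma]+\E[U]\le a(x,S).
\end{equation}
The only independence used here is between the current round and the past.

\paragraph{Phase 3.}
This phase makes $d$ small, at a cost that is a small fraction of the shortfall.

\begin{lemma}\label{lem:slow}
Let $\alpha=\E[a(u,S^{(2)})]$. Then
\[
\E[V^{(3)}+f(S^{(3)})]\ge\E[V^{(2)}+W(u\mid S^{(2)})]-(1+\lambda)\alpha
\qquad\text{and}\qquad
11\,\E[d(S^{(3)})]\le\lambda\alpha .
\]
\end{lemma}
\begin{proof}
Sum \eqref{eq:accept} over the phase, with $x=u$ and $K=1+\lambda$. Since $v\ge w$,
\[
V^{(3)}+W(u\mid S^{(3)})-(1+\lambda)\,a(u,S^{(3)})\ge V^{(2)}+W(u\mid S^{(2)})-(1+\lambda)\,a(u,S^{(2)}).
\]
By \eqref{eq:f}, the left side is at most $V^{(3)}+f(S^{(3)})$. This proves the first claim.

For the second, consider one round, condition on its past, and let $\Delta=a(u,S)-\E[a(u,S^+)]$. Inequality \eqref{eq:r5} gives $\E[a(u,S^+)]\le\E[\Gamma]+\E[U]$. Together with \eqref{eq:reject}, this yields $\lambda\,\E[\Gamma]\le\Delta$.

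Since $w,z\le u$, every set $S'$ satisfies $D(u,z\mid S')-D(w,z\mid S')=D(u,w\vee z\mid S')$, and the right side is nonincreasing in $S'$. Comparing $S'=S$ with $S'=S^+$, we get
\[
D(w,z\mid S)\le D(w,z\mid S^+)+D(u,z\mid S)-D(u,z\mid S^+).
\]
Take expectations over $w$ and an independent $z\sim G$, and apply \eqref{eq:r4}:
\[
d(S)\le\E[\Gamma]+\Delta\le(1+1/\lambda)\Delta .
\]
The expectations of $\Delta$ over the $m_3$ rounds add up to at most $\alpha$, and $d$ never increases. Hence
\[
\E[d(S^{(3)})]\le\frac{(1+1/\lambda)\,\alpha}{m_3}\le\frac{2s^2\alpha}{22s^4}=\frac{\lambda\alpha}{11}.\qedhere
\]
\end{proof}

\paragraph{Phase 4.}
The guarantee of the last phase does not depend on $n$, $c$ or the rank.

\begin{lemma}\label{lem:fast}
Conditioned on any history with $S^{(3)}=S$, Phase 4 collects an expected value of at least $(1-\eps)\big(f(S)-11\,d(S)\big)$.
\end{lemma}
\begin{proof}
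Let $S^t$ be the accepted set after $t$ rounds of the phase, and let $V^t$ be the truncated value collected in these rounds. Put
\[
\alpha_t=\E[a(x^t,S^t)],\qquad \Phi_t=\E[V^t+W(x^t\mid S^t)].
\]
Since $x^0$ is a fresh draw from $G$, we have $\alpha_0=d(S)$ and $\Phi_0=f(S)$.

In round $t\le m_4$ the reference is $x^{t-1}$ and the value vector is $x^t$. By \eqref{eq:r4}, \eqref{eq:reject} and $U\ge0$,
\[
\alpha_t\le\E[\Gamma]\le\alpha_{t-1}/K_t .
\]
By \eqref{eq:accept}, the round lowers the expected sum of the collected value and the reference optimum by at most $K_t\alpha_{t-1}$. By \eqref{eq:r3}, replacing the reference $x^{t-1}$ by $x^t$ lowers it by at most a further $\alpha_{t-1}$. Thus
\[
\Phi_t\ge\Phi_{t-1}-(K_t+1)\,\alpha_{t-1}.
\]
Let $\Pi_t=K_1\cdots K_t=2^{2^t+t-1}$. Then $\alpha_t\le d(S)/\Pi_t$. Also $K_t/\Pi_{t-1}=2^{3-t}$ and $\Pi_{t-1}\ge4^{t-1}$, so
\[
\Phi_{m_4}\ge f(S)-d(S)\sum_{t\ge1}\big(2^{3-t}+4^{1-t}\big)\ge f(S)-10\,d(S).
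\]
Moreover $\Pi_{m_4}\ge1/\eps$, so $\alpha_{m_4}\le\eps\,d(S)$.

In the last round write $x=x^{m_4}$ and $S'=S^{m_4}$, and let $S^+$ be the final set. The elements of $R$ were rejected and $U\ge0$, so
\[
W(w\mid S^+)=w(R)\le(1-\eps)\sum_{i\in R}\tau_i\le(1-\eps)\,W(x\mid S^+).
\]
By \eqref{eq:r3}, this implies $\eps\,W(x\mid S^+)\le D(x,w\mid S')$. By \eqref{eq:r1},
\[
w(X)\ge(1-\eps)\big(W(x\mid S')-W(x\mid S^+)\big)\ge(1-\eps)\big(W(x\mid S')-D(x,w\mid S')/\eps\big).
\]
Add $V^{m_4}\ge(1-\eps)V^{m_4}$ and take expectations. The phase collects at least $(1-\eps)(\Phi_{m_4}-\alpha_{m_4}/\eps)\ge(1-\eps)(f(S)-11\,d(S))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Apply Lemma~\ref{lem:fast}, Lemma~\ref{lem:slow}, Lemma~\ref{lem:first} and \eqref{eq:opt}, in this order:
\begin{align*}
\frac{\E[\ALG]}{1-\eps}&\ge\E\big[V^{(3)}+f(S^{(3)})-11\,d(S^{(3)})\big]\\
&\ge\E\big[V^{(2)}+W(u\mid S^{(2)})\big]-(1+2\lambda)\,\E[a(u,S^{(2)})]\\
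&\ge W(u)+\beta-a(u,\emptyset)\;\ge\;\OPT.\qedhere
\end{align*}
\end{proof}

\begin{remark}
Lemma~\ref{lem:round} holds for every arrival order, and Phases 1 and 2 do not depend on the order. The theorem therefore holds even if an adversary orders each round after seeing that round's values.

Each critical value takes two runs of the greedy algorithm. So if $F$ is given as a list of vectors with their probabilities, and $M$ is given by an independence oracle together with $c$, the algorithm runs in polynomial time. Any upper bound on $c$, such as $n$, can be used in place of $c$ throughout.
\end{remark}

\section{Arbitrary Constraints under Adversarial Orders}

From here on $\I$ is any constraint. Its fractional covering number $\chi$ is the least total weight of a nonnegative combination of feasible sets that covers every element at least once. We have $\chi\le n$, and $\sum_ix_i\le\chi\,W(x)$ for every $x\ge0$.

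\begin{theorem}\label{thm:general}
For every constraint, every distribution and every arrival order, $\lceil\chi/\eps\rceil$ copies suffice to obtain $(1-\eps)\OPT$.
\end{theorem}

The $k$ copies of an element $i$ are i.i.d. Let $\sigma_i$ be the value of the optimal rule for stopping on one of them. That is, $\sigma_i=\sigma_i^k$, where $\sigma_i^0=0$ and $\sigma_i^{t+1}=\sigma_i^t+\E[(v_i-\sigma_i^t)^+]$. The algorithm picks a feasible set $I$ with $\sigma(I)=W(\sigma)$, and runs the optimal stopping rule separately for each $i\in I$. The idea of watching a fixed element across the copies is taken from the single-choice algorithm of \cite{EG24}.

\begin{proof}
The algorithm collects $W(\sigma)$ in expectation. Each of the $k$ increments in the recursion is at least $\E[(v_i-\sigma_i)^+]$, so $\E[(v_i-\sigma_i)^+]\le\sigma_i/k$. Therefore
\[
\OPT\le W(\sigma)+\sum_i\E[(v_i-\sigma_i)^+]\le(1+\chi/k)\,W(\sigma),
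\]
and $k\ge\chi/\eps$ gives $W(\sigma)\ge(1-\eps)\OPT$.
\end{proof}

Under adversarial order the rate $1/\eps$ is necessary for every nontrivial constraint. This extends the single-choice lower bound of \cite{BCDEFV24}.

\begin{proposition}\label{prop:adv}
If $[n]\notin\I$, then at least $1/(6\rho\eps)$ copies are needed under adversarial order, even for independent rewards.
\end{proposition}
\begin{proof}
Suppose that $k$ copies suffice. Write a minimal infeasible set as $J\cup\{e,e'\}$. Give the elements of $J$ value $3$ and give $e$ value $1$. Let $e'$ have value $2$ with probability $1/(2k)$, and $0$ otherwise. All other values are $0$. The copies of $e$ arrive before those of $e'$.

An algorithm that accepts $e$ collects at most $3|J|+1$. If it does not accept $e$, it collects at most $3|J|+2k/(2k)=3|J|+1$ in expectation. The prophet obtains $3|J|+1+1/(2k)\le3\rho$. Hence $1/(2k)\le3\rho\eps$.
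\end{proof}

\section{Arbitrary Constraints in the Pairwise Independent Case}

\begin{theorem}\label{thm:pairwise}
For every constraint, every pairwise independent $F$ and every $\eps\le1/4$, in the block model $O(n/\sqrt\eps)$ copies suffice to obtain $(1-\eps)\OPT$.
\end{theorem}

Let $m=\lceil n\sqrt{2/\eps}\,\rceil$, and let $\sigma_i$ be the optimal stopping value for $m$ copies of $i$. With $\mathbf 1_i$ the $i$th unit vector, define
\[
\xi_i=(v_i-\sigma_i)^+,\qquad Y_i=W(\sigma+\xi_i\mathbf 1_i)-W(\sigma).
\]
The first phase runs Algorithm~\ref{alg:all} for a single choice on the rewards $Y_1,\dots,Y_n$. This takes $O(n+\log\log\frac1\eps)$ rounds. If it selects an element $i$ with $Y_i>0$, we accept $i$ and let $I$ be an optimal feasible set for $\sigma+\xi_i\mathbf 1_i$. This set contains $i$, because $Y_i>0$. Otherwise we accept nothing and let $I$ be an optimal set for $\sigma$. The second phase has $m$ rounds, and runs the optimal stopping rule for each element of $I$ that has not been accepted.

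\begin{proof}
If the first phase accepts $i$, then $v_i=\sigma_i+\xi_i$, and the conditional expected total is $W(\sigma)+Y_i$. Otherwise it is $W(\sigma)$. By Theorem~\ref{thm:matroid},
\begin{equation}\label{eq:pwalg}
\E[\ALG]\ge W(\sigma)+(1-\eps)\,\E[\max_iY_i].
\end{equation}
To bound the prophet, let $i^*$ maximize $\xi_i$. Then
\begin{equation}\label{eq:pwopt}
W(v)\le W(\sigma+\xi)\le W(\sigma)+Y_{i^*}+\sum_{j\ne i^*}\xi_j\le W(\sigma)+\max_iY_i+\sum_{i<j}\min(\xi_i,\xi_j).
\end{equation}
For $y>0$ let $q_i(y)=\Pr[\xi_i\ge y]$. Stopping at the first copy of value at least $\sigma_i+y$ cannot beat the optimal rule. Hence $\sigma_i\ge(\sigma_i+y)(1-e^{-mq_i(y)})$, that is, $q_i(y)\le\frac1m\ln(1+\sigma_i/y)$. Since $\int_0^\infty\ln^2(1+1/y)\,dy=\pi^2/3<4$, we obtain $\int_0^\infty q_i(y)^2\,dy\le4\sigma_i/m^2$. By pairwise independence,
\[
\sum_{i<j}\E[\min(\xi_i,\xi_j)]=\sum_{i<j}\int_0^\infty q_i(y)q_j(y)\,dy\le\frac n2\sum_i\int_0^\infty q_i(y)^2\,dy\le\frac{2n^2}{m^2}\,W(\sigma)\le\eps\,W(\sigma).
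\]
So \eqref{eq:pwopt} gives $\OPT\le(1+\eps)W(\sigma)+\E[\max_iY_i]$. Multiplying by $1-\eps$ and comparing with \eqref{eq:pwalg} completes the proof.
\end{proof}

\section{Hardness Results}\label{sec:hard}

All results in this section are for the block model.

\paragraph{Matroids.}
Every matroid contains a single-choice problem on $c$ rewards.

\begin{lemma}\label{lem:embed}
Suppose that a single-choice instance has at most $c$ rewards, all in $[0,2]$, and that with $k$ rounds every online algorithm falls short of the prophet by more than $2\rho\eps$. Then $k$ rounds do not suffice for a $(1-\eps)$-approximation on $M$. If the rewards of the instance are independent, so are those of the hard instance on $M$.
\end{lemma}
\begin{proof}
Place the instance on a largest cocircuit $C$, respecting the arrival order. Let $J$ be a basis of $[n]\setminus C$, and give its $\rho-1$ elements value $2$. All other values are $0$. Any element of $C$ extends $J$, so $\OPT$ is at least $2(\rho-1)$ plus the value of the single-choice prophet. An online algorithm collects at most $2(\rho-1)$ plus the value of the first element it accepts in $C$, counted as $0$ if there is none. So it falls short by more than $2\rho\eps\ge\eps\,\OPT$.
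\end{proof}

The next instance mixes the martingale of Hill and Kertz \cite{HK83}, which gives the linear lower bound in \cite{EG24}, with gambles at doubly exponentially spaced scales. The two obstacles add up.

\begin{proposition}\label{prop:matroidlb}
For every matroid with $c\ge2$ and every $\eps\le(2n)^{-4n}$, we have $k(\I,\eps)\ge c+\lfloor\log\log\frac1\eps\rfloor-5$.
\end{proposition}
\begin{proof}
Let $N=\lfloor\log\log\frac1\eps\rfloor-4\ge0$ and $\eta=2^{-2^{N+3}}$. Then $\eps^{1/2}\le\eta\le\eps^{1/4}$, which implies $4\rho\eps<\eta\le c^{-c}$. For $0\le j\le N$ let $\theta_j=2^{2^{j+3}-2j-8}$. These numbers satisfy
\[
\theta_0=1,\qquad\sqrt{\theta_j}=2^{j+2}\,\theta_{j-1},\qquad\eta\,\theta_N\le1 .
\]
We define a single-choice instance with $c$ rewards. Each round has a random type.
\begin{itemize}
\item Type $j\in[N]$ has probability $2^{-j-1}$. Here $v_1=1-\eta\sqrt{\theta_j}$. The reward $v_2$ is $0$ with probability $1/\sqrt{\theta_j}$ and $1$ otherwise. All other rewards are $0$.
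\item Type $0$ has the remaining probability $p_0\ge1/2$. Here $v_i=1+Z_i$, where $Z_1=\eta/p_0$, and given the past $Z_{i+1}$ equals $cZ_i$ with probability $1/c$ and $0$ otherwise.
\end{itemize}
All values lie in $[0,2]$, since $Z_i\le2\eta c^{c-1}\le1$. For each type $j\ge1$ the expected maximum is $1-\eta$. For type $0$ we have $\E[\max_iZ_i]=Z_1\big(1+(c-1)(1-1/c)\big)\ge(c-1)Z_1$. So the prophet obtains at least $1+(c-1)\eta-\eta/2$.

Reveal the type at the start of each round, which can only help the algorithm. Let $A_t$ be the optimal online value with $t$ rounds, so $A_0=0$. Consider the first of $t+1$ rounds. If its type is $j\ge1$, the optimal value is at most $\max(A_t,1)$. If its type is $0$, the optimal value is at most $\max(A_t,1)+Z_1$, by optional stopping for the nonnegative martingale $(Z_i)$. Hence
\begin{equation}\label{eq:step}
A_{t+1}\le\max(A_t,1)+\eta .
\end{equation}
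Suppose now that $A_t\le1-\eta\theta_j$ for some $j\in[N]$. In a round of type $j$, accepting $v_1$ yields $1-\eta\sqrt{\theta_j}$, and rejecting it yields $1-(1-A_t)/\sqrt{\theta_j}$, which is no larger. So \eqref{eq:step} improves to
\[
A_{t+1}\le1+\eta-2^{-j-1}\eta\sqrt{\theta_j}=1+\eta-2\eta\theta_{j-1}\le1-\eta\theta_{j-1}.
\]
Starting from $A_0\le1-\eta\theta_N$, we get $A_N\le1-\eta$. By \eqref{eq:step}, $A_{N+c-2}\le1+(c-2)\eta$. With $N+c-2$ rounds the algorithm therefore falls short by at least $\eta/2>2\rho\eps$. Lemma~\ref{lem:embed} gives $k(\I,\eps)\ge N+c-1$.
\end{proof}

A doubly logarithmic lower bound for i.i.d.\ rewards is due to \cite{BCDV22}. For Table~\ref{tab:results} we need one with only two rewards per round, so we include a proof.

\begin{proposition}\label{prop:indlb}
For every fixed matroid with $c\ge2$, independent rewards require $\Omega(\log\log\frac1\eps)$ rounds as $\eps\to0$.
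\end{proposition}
\begin{proof}
Suppose that $k$ rounds suffice. Let $\theta_j=2^{3^j}$ and $\eta=\theta_{2k}^{-3}$. Let $Z$ equal $\eta\theta_j^3$ with probability $\theta_j^{-2}$ for each $j\in[2k]$, and $0$ otherwise. Take two independent rewards distributed as $1-Z$. The prophet's value is below $1$ by at most $\sum_j\eta\theta_j^3(2\theta_j^{-2})^2\le\eta$.

Let $1-\delta_t$ be the optimal online value with $t$ draws. Then $\delta_0=1=\eta\theta_{2k}^3$ and $\delta_{t+1}=\E[\min(Z,\delta_t)]$. If $\delta_t\ge\eta\theta_j^3$, then $\delta_{t+1}\ge\eta\theta_j=\eta\theta_{j-1}^3$. Hence $\delta_{2k}\ge8\eta$. Lemma~\ref{lem:embed} forces $7\eta\le2\rho\eps$, that is, $2^{3^{2k+1}}\ge7/(2\rho\eps)$.
\end{proof}

\paragraph{Non-Matroids.}
We use the standard local form of the augmentation axiom (see \cite[Chapter 39]{Sch03}).

\begin{lemma}\label{lem:minor}
If $\I$ is not a matroid, then there are a set $J$ and distinct elements $e_0,e_1,e_2\notin J$ such that $J+e_0$ and $J+e_1+e_2$ are feasible, while $J+e_0+e_1$ and $J+e_0+e_2$ are not.
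\end{lemma}
\begin{proof}
Choose feasible sets $I,I'$ with $|I|<|I'|$, such that no element of $I'\setminus I$ can be added to $I$, and with $|I\setminus I'|$ as small as possible. Since $\I$ is downward-closed, there is some $e_0\in I\setminus I'$. Let $J=I-e_0$. By minimality, $J$ can be augmented by an element $e_1\in I'\setminus I$, and then $J+e_1$ can be augmented by another element $e_2\in I'\setminus I$. Neither can be added to $I=J+e_0$.
\end{proof}

\begin{proposition}\label{prop:nonmatroid}
If $\I$ is not a matroid, then $k(\I,\eps)\ge1/(112\rho\eps)$. For independent rewards, at least $1/\sqrt{28\rho\eps}$ rounds are needed.
\end{proposition}
\begin{proof}
Suppose that $k$ rounds suffice, and take $J,e_0,e_1,e_2$ from Lemma~\ref{lem:minor}. The elements of $J$ have value $7$, and $e_0$ has value $3$. The values of $e_1,e_2$ lie in $\{0,2\}$, and all other values are $0$. We consider two distributions.
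\begin{itemize}
\item \emph{Correlated.} Let $p=1/(16k)$. The pair $(v_{e_1},v_{e_2})$ equals $(2,2)$ with probability $p$, equals each of $(2,0)$ and $(0,2)$ with probability $3p$, and is $(0,0)$ otherwise.
\item \emph{Independent.} Each of $v_{e_1},v_{e_2}$ equals $2$ with probability $1/(2k)$, independently.
\end{itemize}
Let $\gamma=\Pr[v_{e_1}=v_{e_2}=2]$. The prophet obtains at least $7|J|+3+\gamma$.

Let $\mathcal E$ be the event that the algorithm accepts $e_1$ or $e_2$ at value $2$. Let $\mathcal E'\subseteq\mathcal E$ be the event that the other of the two elements shows value $2$ at some time after the first such acceptance. Condition on the history up to that acceptance. In the correlated case, the other element shows value $2$ later in the same round with probability at most $1/4$, and in a later round with probability at most $4pk=1/4$. In the independent case the total probability is at most $k/(2k)$. In both cases $\Pr[\mathcal E']\le\Pr[\mathcal E]/2$.

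A selection that omits an element of $J$ is worth at most $7|J|$. A feasible selection that contains $J$ cannot combine $e_0$ with $e_1$ or $e_2$. So $\ALG-7|J|$ is at most $3$ outside $\mathcal E$, at most $2$ on $\mathcal E\setminus\mathcal E'$, and at most $4$ on $\mathcal E'$. Hence $\E[\ALG]\le7|J|+3$.

It follows that $\gamma\le\eps(7|J|+3+\gamma)\le7\rho\eps$. Substituting $\gamma=1/(16k)$ and $\gamma=1/(4k^2)$ gives the two bounds.
\end{proof}

Theorem~\ref{thm:matroid} and Proposition~\ref{prop:matroidlb} prove part 1 of Theorem~\ref{thm:main}. Theorems~\ref{thm:general} and~\ref{thm:pairwise} and Proposition~\ref{prop:nonmatroid} prove part 2. We close by showing that, outside matroids, $n$ can multiply $1/\eps$ even under block arrivals.

\begin{proposition}\label{prop:neps}
For every $n=2m+1\ge3$ there is a constraint with $\rho=2$ such that $k(\I,\eps)\ge m/(64\eps)$ for all $\eps<1/64$.
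\end{proposition}
\begin{proof}
The maximal feasible sets are a singleton $\{e_0\}$ and $m$ disjoint pairs. Let $k=\max\{k(\I,\eps),m\}$ and $p=1/(16k)$. Give $e_0$ value $3$. Give each pair the correlated distribution of Proposition~\ref{prop:nonmatroid}, coupled so that at most one pair is nonzero in a round. This is possible because $7pm\le1$.

After the algorithm first accepts a value of $2$, it can add only the partner of that element. As before, the partner later shows value $2$ with conditional probability at most $1/2$. So $\E[\ALG]\le3$, while $\OPT=3+mp\le4$. Thus $mp\le4\eps$, that is, $k\ge m/(64\eps)$. This exceeds $m$, so $k=k(\I,\eps)$.
\end{proof}

\end{document}
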